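\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb R}
\newcommand{\XX}{\mathcal X}
\newcommand{\UU}{\mathcal U}
\newcommand{\uLip}{\overline{\mathrm{Lip}}}
\newcommand{\lLip}{\underline{\mathrm{Lip}}}
\newtheorem{thm}{\bf Theorem}
\newtheorem{prop}{\bf Proposition}
\newtheorem{lem}{\bf Lemma}
\newtheorem{asm}{\bf Assumption}
\newtheorem{defn}{\bf Definition}
\newtheorem{rem}{\bf Remark}

\begin{document}

\title{A Short Proof of the Resilient State Estimation Theorem for Uniformly Observable Nonlinear Systems with Redundant Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim, Lee, Shim, Eun, and Seo proved that a bank of high-gain observers with resets, followed by a cyclic switching rule, estimates the state of a nonlinear system with an error bound independent of the sensor attack. Their theorem assumes bounded state, input, and noise, a uniformly observable subsystem for each sensor, $2q$-redundant observability, large observer gains, and at most $q$ attacked sensors in every time window of a sufficiently large fixed length. This paper gives a short, self-contained proof for the same estimator and the same error bound. The key observation is that a reset never increases the Lyapunov function of the observer. One monotone quantity then replaces the case analysis of resets, and no partition of the time axis is needed. One of the two waiting times in the required window length also disappears.
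\end{abstract}

\section{Introduction}

A controller that receives measurements over a network may be fed false data, and no bound on the size of such data can be presumed. What can reasonably be limited is the number of sensors that an adversary holds. Resilient state estimation uses redundancy among the sensors to recover the state under this limitation.

For linear systems, Pasqualetti {\it et al.} \cite{Pasq} determined which attacks can be detected and identified, and Fawzi {\it et al.} \cite{Fawzi} treated estimation as error correction. Chong {\it et al.} \cite{Chong15} attached observers to subsets of the sensors, whereas Lee {\it et al.} \cite{Lee} used one partial observer per sensor and a static decoder.

Kim {\it et al.} \cite{Kim} developed the latter architecture for uniformly observable nonlinear systems. Their main result \cite[Theorem~2]{Kim} lets the adversary move between sensors. Observers are reset when their states grow too large, so that they recover within a fixed time after an attack ends. The nonlinear schemes of \cite{Yang,Chong20} use different estimators, built on subsets of the sensors. The sequel \cite{Kim25} lowers the cost of decoding for a fixed attacked set and refers to \cite{Kim} for the observer bound. The original proof is the only one known to us. It bounds the error of an observer without resets, cuts time into intervals, and argues on each interval according to whether a reset has occurred. Two waiting times result: $\Delta_1$ for convergence without a reset, and $\Delta_2$ for starting again after one.

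In this paper, we show that there is no need to start again. The reset threshold of \cite{Kim} is so large that every reset lowers the Lyapunov function of the estimation error. The usual exponential bound therefore holds straight through the resets, and the theorem follows by applying it once to each recently unattacked sensor. Under the other hypotheses of \cite{Kim}, recalled below, a window length $\Delta>\Delta_1$ suffices in place of $\Delta>\Delta_1+\Delta_2$.

The estimator, its constants, the two inequalities behind the residual test, and the cyclic counting argument are those of \cite{Kim}. The observer and its Lyapunov function go back to Gauthier {\it et al.} \cite{GHO}. Checking one Lyapunov function along both flows and jumps is a standard method for hybrid systems \cite{Goebel}, and other reset rules for high-gain observers appear in \cite{Prieur}. Our contribution is to notice that this method applies to the unmodified rule of \cite{Kim}, and to shorten the proof accordingly. No lemma of \cite{Kim} and no observer convergence theorem is assumed.

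\section{Problem Formulation and Preliminaries}

\subsection{Problem Formulation}

Throughout, $\|\cdot\|$ is the maximum norm and $[p]:=\{1,\dots,p\}$. The plant is the smooth system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\quad y_i=h_i(x)+a_i+v_i,\quad i\in[p].
\end{equation}
Its state stays in the cube $\XX:=[-M_x,M_x]^n$, its input stays in a compact set $\UU\subset\R$, and the noises satisfy $|v_i(t)|\le M_{v,i}$. The attack signals $a_i$ may be unbounded. All signals are locally integrable, so that the differential equations make sense. The goal is an estimate of $x(t)$ whose error bound does not involve the $a_i$, given that at most $q$ sensors are attacked in any window of a certain length.

\subsection{Preliminaries}

Each sensor observes a part of the state with triangular dynamics. Let $A_i\in\R^{n_i\times n_i}$ have ones on the superdiagonal and zeros elsewhere, and let $C_i:=[1,0,\dots,0]$.

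\begin{asm}\label{asm:form}
For each $i\in[p]$ there is a smooth map $\Phi_i:\R^n\to\R^{n_i}$ such that $z_i:=\Phi_i(x)$ obeys
$$\dot z_i=A_iz_i+\varphi_i(z_i,u),\qquad h_i(x)=C_iz_i,$$
where, for some $L_i$ and all $w,w'\in\R^{n_i}$, $u\in\UU$, $j\in[n_i]$,
\begin{equation}\label{eq:tri}
|\varphi_{i,j}(w,u)-\varphi_{i,j}(w',u)|\le L_i\max_{k\le j}|w_k-w'_k|,
\end{equation}
and $\varphi_i$ is continuous.
\end{asm}

This follows from \cite[Assumption~2]{Kim}, with $\varphi_i$ collecting the terms denoted there by $\alpha_i$ and $\beta_{i,j}u$.

Fix $M_{z,i}>0$ with $\|\Phi_i\|\le M_{z,i}$ on $\XX$. The $i$-th observer is
\begin{equation}\label{eq:obs}
\dot{\hat z}_i=A_i\hat z_i+\varphi_i(\hat z_i,u)-P_i^{-1}C_i^T(C_i\hat z_i-y_i),
\end{equation}
with $\|\hat z_i(0)\|\le M_{z,i}$. Here $P_i$ is the unique solution of the Lyapunov equation
\begin{equation}\label{eq:P}
\theta_iP_i+A_i^TP_i+P_iA_i=C_i^TC_i,
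\end{equation}
and is positive definite because $(A_i,C_i)$ is observable. Let $\tilde P_i$ be the solution for $\theta_i=1$, with least and greatest eigenvalues $\lambda_{1,i}$ and $\lambda_{2,i}$, and put $\kappa_i:=\sqrt{n_i\lambda_{2,i}/\lambda_{1,i}}$. From now on the gains satisfy
\begin{equation}\label{eq:gain}
\theta_i\ge\theta_i^*:=\max\{1,3\kappa_iL_i\}.
\end{equation}
The threshold $\theta_i^*$ is left unspecified in \cite{Kim}. The remaining constants are exactly the ones used there:
\begin{gather*}
\eta_i:=\sqrt2\,\kappa_i\theta_i^{n_i-1},\qquad
\epsilon_i:=\frac{4\sqrt2\,M_{v,i}}{\lambda_{1,i}}\theta_i^{n_i-1},\\
R_i:=\max\{2\eta_iM_{z,i},\epsilon_i\}+M_{z,i}.
\end{gather*}

When $\hat z_i$ is about to leave the cube $\|\hat z_i\|\le R_i$, it is {\em reset} to any point of norm at most $M_{z,i}$. Resets do not accumulate, since $\hat z_i$ travels at least $R_i-M_{z,i}$ between two of them, at a speed bounded by a constant times $1+|a_i|$. We take $\hat z_i$ right-continuous. The error $\tilde z_i:=\hat z_i-z_i$ thus satisfies, under any attack,
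\begin{equation}\label{eq:apriori}
\|\tilde z_i(0)\|\le2M_{z,i},\qquad\|\tilde z_i(t)\|\le R_i+M_{z,i}.
\end{equation}

The following lemma is the classical high-gain computation.

\begin{lem}\label{lem:V}
Under Assumption~\ref{asm:form} and \eqref{eq:gain}, there is a quadratic form $V_i$ such that
\begin{equation}\label{eq:sandwich}
\|w\|^2\le V_i(w)\le\tfrac12\eta_i^2\|w\|^2,\qquad w\in\R^{n_i},
\end{equation}
and, at almost every time at which $a_i=0$,
\begin{equation}\label{eq:flow}
\frac{d}{dt}V_i(\tilde z_i)\le-\frac{\theta_i}{4}\Big(V_i(\tilde z_i)-\tfrac12\epsilon_i^2\Big).
\end{equation}
\end{lem}

{\em Proof:} See the Appendix. \hfill$\blacksquare$

\section{Main Results}

\subsection{Observers with Resets}

When an attack ends, the observer may be anywhere in its cube, and its transient may still trigger a reset. The next lemma shows that this costs nothing.

\begin{lem}\label{lem:key}
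Under Assumption~\ref{asm:form} and \eqref{eq:gain}, if $a_i=0$ on $[s,t]$, then, whatever resets occur,
\begin{equation}\label{eq:key}
\|\tilde z_i(t)\|\le\max\big\{\eta_ie^{-\theta_i(t-s)/8}\|\tilde z_i(s)\|,\ \epsilon_i\big\}.
\end{equation}
\end{lem}

{\em Proof:}
The error $\tilde z_i^-$ just before a reset has norm at least $R_i-M_{z,i}\ge2\eta_iM_{z,i}$. The error $\tilde z_i^+$ just after it has norm at most $2M_{z,i}$. By \eqref{eq:sandwich},
\begin{equation}\label{eq:jump}
V_i(\tilde z_i^+)\le2\eta_i^2M_{z,i}^2<\|\tilde z_i^-\|^2\le V_i(\tilde z_i^-).
\end{equation}
Together with \eqref{eq:flow}, this shows that $e^{\theta_i\tau/4}\big(V_i(\tilde z_i(\tau))-\frac12\epsilon_i^2\big)$ is non-increasing for $\tau\in[s,t]$. Using \eqref{eq:sandwich} at both ends,
$$\|\tilde z_i(t)\|^2\le\tfrac12\Big(\eta_i^2e^{-\theta_i(t-s)/4}\|\tilde z_i(s)\|^2+\epsilon_i^2\Big),$$
and the mean of two numbers is at most their maximum.
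\hfill$\blacksquare$

\smallskip
Define the tolerance of \cite{Kim} and the set of observers that meet it by
\begin{align*}
\delta(t)&:=\max_{i\in[p]}\max\big\{2\eta_iM_{z,i}e^{-\theta_it/8},\ \epsilon_i\big\},\\
G(t)&:=\{i\in[p]:\|\tilde z_i(t)\|\le\delta(t)\}.
\end{align*}

\subsection{Redundant Observability}

For $I\subset[p]$, a subscript $I$ stacks the blocks with indices in $I$, as in $\Phi_I$ and $\hat z_I$. We write $\uLip(\phi)$ and $\lLip(\phi)$ for the supremum and infimum of $\|\phi(w)-\phi(w')\|/\|w-w'\|$ over distinct points of the domain of $\phi$. The domain of $\Phi_I$ is taken to be $\XX$.

\begin{defn}
System \eqref{eq:sys} is {\em $k$-redundant observable}, where $k<p$, if for every $J\subset[p]$ with $|J|=p-k$ the map $\Phi_J$ is an injective immersion; that is, it is one-to-one on $\XX$ and its Jacobian has rank $n$ throughout $\XX$.
\end{defn}

\begin{prop}\label{prop:lip}
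If $\Phi_I$ is an injective immersion, then $\lLip(\Phi_I)>0$, and there is a Lipschitz map $\Psi^I:\prod_{i\in I}\R^{n_i}\to\XX$ with $\Psi^I(\Phi_I(x))=x$ for all $x\in\XX$.
\end{prop}

{\em Proof:} See the Appendix. \hfill$\blacksquare$

\smallskip
Fix any such left inverse $\Psi^I$, and set
$$\hat x^I:=\Psi^I(\hat z_I),\quad\rho_I:=\mathrm{id}-\Phi_I\circ\Psi^I,\quad K_I:=\uLip(\rho_I).$$
The constant $K_I$ is finite because a smooth map is Lipschitz on a cube.

\subsection{Detection of Sensor Attack}

We say that $I$ {\em raises an alarm} at time $t$ if
$$\|\rho_I(\hat z_I(t))\|>K_I\delta(t).$$
The analysis of this test involves only one time instant.

\begin{thm}\label{thm:det}
Let $|I|>q$, and let $\Phi_J$ be an injective immersion for every $J\subset I$ with $|J|=|I|-q$. The following hold at each time $t$.
\begin{enumerate}
\item If $I\subset G(t)$, then $I$ raises no alarm.
\item If $I$ raises no alarm and $|G(t)|\ge p-q$, then
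$$\|\hat x^I(t)-x(t)\|\le\frac{K_I+1}{\min_{J\subset I,\,|J|=|I|-q}\lLip(\Phi_J)}\,\delta(t).$$
\end{enumerate}
\end{thm}

{\em Proof:}
1) Since $\rho_I(z_I)=0$, we have $\|\rho_I(\hat z_I)\|\le K_I\|\tilde z_I\|\le K_I\delta$.

2) Choose $J\subset I\cap G(t)$ with $|J|=|I|-q$. The blocks indexed by $J$ in the identity $\Phi_I(\hat x^I)-\Phi_I(x)=\tilde z_I-\rho_I(\hat z_I)$ give $\lLip(\Phi_J)\|\hat x^I-x\|\le\delta+K_I\delta$. By Proposition~\ref{prop:lip}, we may divide by $\lLip(\Phi_J)$.
\hfill$\blacksquare$

\smallskip
A sensor that is never attacked always belongs to $G(t)$, by Lemma~\ref{lem:key} with $s=0$ and \eqref{eq:apriori}. If there are $p-q$ such sensors, the cases $|I|=p-q$ and $I=[p]$ therefore give \cite[Theorem~1]{Kim} and \cite[Corollary~1]{Kim}, under $2q$- and $q$-redundant observability respectively.

\subsection{Resilient State Estimation}

The adversary may change its targets, subject to the following condition.

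\begin{asm}\label{asm:window}
There are constants $\Delta>\Delta_1>0$ such that
\begin{equation}\label{eq:D1}
\eta_i(R_i+M_{z,i})e^{-\theta_i\Delta_1/8}\le\epsilon_i,\qquad i\in[p],
\end{equation}
and, for every $t\ge0$, the set
$$U(t):=\{i\in[p]:a_i=0\text{ on }[\max\{t-\Delta,0\},t]\}$$
has at least $p-q$ elements.
\end{asm}

This is implied by \cite[Assumption~3]{Kim}, which asks in addition that $\Delta>\Delta_1+\Delta_2$ for a second waiting time $\Delta_2$ with $2\eta_iM_{z,i}e^{-\theta_i\Delta_2/8}\le\epsilon_i$ for all $i$.

List the subsets of $[p]$ of size $p-q$ in any order as $\Lambda(1),\dots,\Lambda(N)$, where $N=\binom pq$. The estimator keeps its current subset until that subset raises an alarm, and then moves to the next. Precisely, let $t_0:=0$, $\sigma_0:=1$, and
\begin{align*}
t_{k+1}&:=\inf\{t\ge t_k:\Lambda(\sigma_k)\text{ raises an alarm at }t\},\\
\sigma_{k+1}&:=(\sigma_k\bmod N)+1,
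\end{align*}
with $\inf\emptyset=\infty$. Several updates may occur at one instant. Put $\sigma(t):=\sigma_k$ for $t_k\le t<t_{k+1}$, and $\hat x(t):=\hat x^{\Lambda(\sigma(t))}(t)$.

\begin{thm}\label{thm:main}
Let system \eqref{eq:sys} be $2q$-redundant observable, and let Assumptions~\ref{asm:form} and~\ref{asm:window} and condition \eqref{eq:gain} hold. Then each interval $[s,s+\Delta-\Delta_1)$ with $s\ge0$ contains at most $N-1$ updates, and, for all $t\ge0$,
\begin{equation}\label{eq:main}
\|\hat x(t)-x(t)\|\le\frac{\max_{|I|=p-q}K_I+1}{\min_{|J|=p-2q}\lLip(\Phi_J)}\,\delta(t).
\end{equation}
\end{thm}

Inequality \eqref{eq:main} is the bound of \cite[Theorem~2]{Kim}. At a switching time, it refers to the estimate after the last update at that instant.

{\em Proof:}
Fix $s\ge0$, and put $T:=s+\Delta-\Delta_1$ and $s_0:=\max\{s-\Delta_1,0\}$. Every sensor in $U(T)$ is unattacked on $[s_0,T]$. Lemma~\ref{lem:key} on $[s_0,t]$ gives
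\begin{equation}\label{eq:good}
U(T)\subset G(t)\qquad\text{for all }t\in[s,T].
\end{equation}
Indeed, if $s_0=0$, the first bound in \eqref{eq:apriori} makes the right side of \eqref{eq:key} at most $\delta(t)$. Otherwise $t-s_0\ge\Delta_1$, and the second bound together with \eqref{eq:D1} makes it at most $\epsilon_i\le\delta(t)$.

Choose $m$ with $\Lambda(m)\subset U(T)$. By \eqref{eq:good} and part 1) of Theorem~\ref{thm:det}, $\Lambda(m)$ raises no alarm on $[s,T]$, so no update in $[s,T)$ leaves the index $m$. Any $N$ consecutive updates leave every index once. Hence $[s,T)$ contains at most $N-1$ updates, and since $s$ is arbitrary, $\sigma$ is defined on $[0,\infty)$.

Finally, $\Lambda(\sigma(s))$ raises no alarm at $s$ by construction, and $|G(s)|\ge p-q$ by \eqref{eq:good}. Part 2) of Theorem~\ref{thm:det} yields \eqref{eq:main} at time $s$.
\hfill$\blacksquare$

\begin{rem}
In comparison with \cite{Kim}, the single line \eqref{eq:jump} replaces the analysis of whether and when a reset occurs, along with $\Delta_2$. The inclusion \eqref{eq:good} replaces the partition of time, and the set $G(t)$ replaces the splitting of the error into a sparse part and a small part. In the Appendix, one minimization replaces the two-case sequence argument for \cite[Proposition~1]{Kim}. The dissipation inequality, for which \cite{Kim} refers to \cite{Shim}, is derived in full.
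\end{rem}

\begin{rem}
Nothing is lost by fixing the constants as we did. Take any $\theta_i>0$, $\eta_i\ge1$, and $\epsilon_i$ for which \eqref{eq:key} holds in the absence of resets, and define $R_i$ from them. Let $r$ be the first reset in an unattacked interval $(s,t)$. Without the reset, the error would exceed $\max\{2\eta_iM_{z,i},\epsilon_i\}$ at times arbitrarily close to $r$. Hence
$$\|\tilde z_i(r)\|\le2M_{z,i}\le e^{-\theta_i(r-s)/8}\|\tilde z_i(s)\|,$$
so \eqref{eq:key} started at $r$ implies \eqref{eq:key} started at $s$. A reset at $t$ itself only lowers $\|\tilde z_i\|$. By induction on the number of resets, Lemma~\ref{lem:key}, and with it Theorem~\ref{thm:main}, holds for these constants too.
\end{rem}

\section{Numerical Example}

Since the estimator is unchanged, we only compare the two window conditions, using the constants of \cite[Section~IV]{Kim}. There $(n_1,\dots,n_4)=(2,2,2,1)$, $\theta_i=32$, $M_{z,i}=2$, and $M_{v,i}=10^{-6}$. For $n_i=2$,
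$$\tilde P_i=\begin{bmatrix}1&-1\\-1&2\end{bmatrix},\quad\eta_i\approx167.6,\quad\epsilon_i\approx4.74\times10^{-4}.$$
The least waiting times are then $\Delta_1\approx4.822$ and $\Delta_2\approx3.54$, and the fourth sensor requires less. Accordingly, $\Delta=8.37$ is used in \cite{Kim}, whereas the condition $\Delta>\Delta_1$ is already met by $\Delta=4.83$.

\section{Conclusion}

The resets in the estimator of Kim {\it et al.} lower the same Lyapunov function that governs the observer between resets. This fact gives a short proof of their theorem with the original error bound, and shows that the second waiting time in its hypothesis can be dropped.

\appendix

\noindent{\it Proof of Lemma~\ref{lem:V}:}
We omit the index $i$ and write $\nu$ for $n_i$. Let $S:=\mathrm{diag}(\theta^{\nu-1},\dots,\theta,1)$. Since $SA=\theta AS$ and $CS=\theta^{\nu-1}C$, substitution in \eqref{eq:P} shows that $P=\theta^{1-2\nu}S\tilde PS$. With $c:=\theta^{2\nu-1}/\lambda_1$, define
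$$V(w):=c\,w^TPw=(Sw)^T\tilde P(Sw)/\lambda_1.$$
As $\theta\ge1$,
$$\|w\|\le\|Sw\|\le\sqrt{V(w)}\le\kappa\|Sw\|\le\kappa\theta^{\nu-1}\|w\|,$$
which contains \eqref{eq:sandwich}.

Put $d:=\varphi(\hat z,u)-\varphi(z,u)$. The diagonal of $S$ is non-increasing, so \eqref{eq:tri} gives $\|Sd\|\le L\|S\tilde z\|$, and hence $\sqrt{V(d)}\le\kappa L\sqrt{V(\tilde z)}$. When $a=0$, we have $\dot{\tilde z}=A\tilde z+d-P^{-1}C^T(C\tilde z-v)$. By \eqref{eq:P} and the Cauchy--Schwarz inequality for $V$,
\begin{align*}
\frac d{dt}V(\tilde z)&=-\theta V(\tilde z)+2c\,\tilde z^TPd+c\big(v^2-(C\tilde z-v)^2\big)\\
&\le-(\theta-2\kappa L)V(\tilde z)+cM_v^2.
\end{align*}
Here $\theta-2\kappa L\ge\theta/4$ by \eqref{eq:gain}. The $(1,1)$ entry of \eqref{eq:P} with $\theta=1$ reads $\tilde P_{11}=1$, so $\lambda_1\le1$ and $cM_v^2=\theta\lambda_1\epsilon^2/32\le\theta\epsilon^2/8$. This proves \eqref{eq:flow}.
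\hfill$\blacksquare$

\medskip
\noindent{\it Proof of Proposition~\ref{prop:lip}:}
We use the integral form of the difference quotient, familiar from Hadamard's lemma. The triples $(x,w,r)$ with $\|w\|=1$, $r\ge0$, and $x,x+rw\in\XX$ form a compact set. On it, the continuous function
$$F(x,w,r):=\int_0^1D\Phi_I(x+\tau rw)\,w\,d\tau$$
equals $(\Phi_I(x+rw)-\Phi_I(x))/r$ for $r>0$ and $D\Phi_I(x)w$ for $r=0$. It never vanishes, because $\Phi_I$ is an injective immersion. Thus $\ell:=\lLip(\Phi_I)\ge\min\|F\|>0$.

For the left inverse, take McShane's formula \cite{McShane},
$$\psi_k(\zeta):=\min_{x'\in\XX}\big\{x'_k+\|\zeta-\Phi_I(x')\|/\ell\big\},\qquad k\in[n].$$
Each $\psi_k$ is $1/\ell$-Lipschitz. At $\zeta=\Phi_I(x)$ with $x\in\XX$, the expression in braces is at least $x'_k+\|x-x'\|\ge x_k$, with equality for $x'=x$. Clipping each $\psi_k$ to $[-M_x,M_x]$ gives $\Psi^I$.
\hfill$\blacksquare$

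\end{document}
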